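# Approximation Schemes for Fair Wasserstein Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair Wasserstein coreset summarizes a dataset by $m$ weighted synthetic points that satisfy demographic parity and are as close as possible to the data in Wasserstein distance. Xiong et al. introduced this problem together with a Lloyd-type method whose guarantee is stationarity. We show that the global optimum can be approximated to arbitrary accuracy in every fixed dimension, for both the $k$-median and the $k$-means cost. With $n$ data points and a fixed number $L$ of group–outcome pairs, we compute a $(1+\eta)$-approximation (i) with at most $m$ points and exact fairness in time $n^{O(L)}$, (ii) with at most $m+L-1$ points and exact fairness in near-linear time, and (iii) with at most $m$ points and an arbitrarily small additive violation in near-linear time. The trade-off is necessary. Under the Exponential Time Hypothesis, no constant-factor algorithm that respects both the size and the constraints runs in time $f(L)\,n^{o(L/\log L)}$, even with a single feature. The algorithms apply to any polytope of constraints on the discrete attributes.

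## 1 Introduction

Large datasets are often replaced by small weighted summaries before a model is trained. When that model is not known in advance, the Wasserstein distance is a natural measure of quality, because it controls the error of all Lipschitz statistics at once [4]. When the model will make decisions about people, the summary is also an opportunity to remove disparities between groups.

Xiong et al. [1] combined these goals in the fair Wasserstein coreset (FWC) problem. It asks for the $m$-point distribution closest to the data among those satisfying demographic parity. Their method fixes the group and outcome of each synthetic point in advance, then alternates between transporting the data and moving the points. It generalizes Lloyd's algorithm and shares its weaknesses: the output can be far from optimal, and the number of iterations need not be polynomial [23]. Their justification for fixing the labels multiplies the coreset size by the number of labels.

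Approximation schemes for ordinary clustering do not settle the problem. They close and move a few centers, which changes cluster masses and breaks the constraints. Restoring the constraints may be impossible without another center, because each synthetic point carries only one label. Indeed, choosing the labels already contains bin packing.

**Contributions.** We give what are, to our knowledge, the first approximation schemes for FWC. In fixed dimension they achieve any two of exact size, exact fairness and near-linear time, and we show that all three cannot be had together in general.

1. We show that every coreset is close, in Wasserstein distance, to one that a dynamic program on a random quadtree evaluates accurately (Sections 3 and 4).
2. We show that the label masses lost in this step can be restored exactly, with no additional point (Proposition 4.3). This is the main new argument. Either a few points are cheap to merge, which frees points for relabeling, or almost all points are heavy and isolated, and a bounded number of them can absorb the entire correction.
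3. We obtain a polynomial-time scheme with no violation, and two near-linear-time schemes that relax either the size by $L-1$ or the constraints by $\eta$ (Theorem 5.1).
4. We prove that the exponent of the exact scheme is optimal up to a factor $O(\log L)$, even among constant-factor algorithms (Theorem 5.2).

Appendix A describes the dynamic program, Appendix B contains the remaining proofs, and Appendix C lists limitations.

## 2 Background and Related Work

**Notation.** A data point is a pair $(x,a)$ of a feature vector $x\in\mathbb R^p$ and a *label* $a\in\Lambda=\mathcal D\times\mathcal Y$, which records its group and outcome. Let $L=|\Lambda|$, and let $\rho$ be a metric on $\Lambda$. Fix $q,z\in\{1,2\}$, write $|\cdot|$ for the $\ell_q$ norm, and set

$$d\big((x,a),(x',b)\big)=\big(|x-x'|^q+\rho(a,b)^q\big)^{1/q}.$$

For a random variable $X$, let $\|X\|=(\mathbb E|X|^z)^{1/z}$. The empirical distribution of the $n$ data points is $\mu$. The label marginal of a distribution $\nu$ is $\bar\nu$, and its support points are its *atoms*.

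Features are integers in $[0,\Phi]$, and nonzero label distances lie in $[1,\Phi]$, where $\Phi\ge2$. We count arithmetic operations at unit cost. Constants in $O(\cdot)$ are absolute, whereas $C$ may depend on $p$, $L$ and the accuracy $\eta$.

**Wasserstein distance and coresets.** Let $W(\mu,\nu)$ be the minimum of $\|d(u,f)\|$ over couplings of $u\sim\mu$ and $f\sim\nu$. Define $W_\rho$ in the same way for distributions on $\Lambda$. The costs $\|\cdot\|_1$ and $\|\cdot\|_2^2$ used in [1] correspond to $(q,z)=(1,1)$ and $(2,2)$. The choice $(2,1)$ gives the Euclidean 1-Wasserstein distance. It bounds the discrepancy of every ReLU network with layerwise spectral norms at most one [1], and by a recent universality theorem [5] this bound is tight when depth is unrestricted.

**Demographic parity.** Following [1, 2, 3], fix a target outcome distribution $p_T$ and a tolerance $\epsilon$. A coreset $\nu$ is fair if, for every group $j$ and outcome $y$,

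$$\big|\bar\nu(j,y)-p_T(y)\,\bar\nu(j)\big|\le\epsilon\,p_T(y)\,\bar\nu(j).$$

These inequalities define a polytope $\mathcal Q$ of label marginals. We allow any polytope, and state running times for one given by $O(L)$ inequalities with $O(\log n\Phi)$-bit coefficients. The problem is

$$\mathrm{OPT}=\min\big\{W(\mu,\nu):\ \nu\text{ has at most }m\text{ atoms},\ \bar\nu\in\mathcal Q\big\},\tag{1}$$

which we assume is feasible, with $m\le n$. As in [1], the features of the atoms may range either over $\mathbb R^p$ or over the observed feature vectors.

**Approximation schemes for clustering.** Without constraints, fixed-dimensional schemes are known through dissections [6, 7] and local search [8, 9]. The closest work is the near-linear-time scheme of Cohen-Addad, Feldmann and Saulpic [10]. From it we take the use of an auxiliary solution, the relocation of badly cut data points, the exchange of centers, and the general form of the dynamic program. We also use the following consequence of their main theorems.

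> **Fact 2.1 [10].** In a metric of bounded doubling dimension with $N$ clients and candidate centers, a 2-approximation for $k$-median or $k$-means can be found with probability $0.95$ in time $N\log^{O(1)}N$, times a factor depending on the dimension.

Constraints have typically cost something in this literature. The schemes for clustering with outliers in [10, 11] use additional outliers or $(1+\eta)k$ centers. The polynomial-time scheme for capacities in [12] is for the plane. Fair clustering in the sense of [13] constrains every cluster, and with many groups it is hard to approximate even on the line [14]. Fair labeled clustering [15] constrains the demographic composition of the points served under each label, which differs from (1). General methods for constrained $k$-means [16] take time exponential in the number of centers.

## 3 Reformulating the Coreset Problem

Fix a small $\eta>0$. We prepare problem (1) in three steps.

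**Step 1. Restrict to finitely many features.** The following standard construction, in the style of [19], changes no label or weight.

**Lemma 3.1.** *One can compute a set $V$ of at most $Cn\log\Phi$ feature vectors, containing the observed ones, such that restricting atoms to $V\times\Lambda$ increases $\mathrm{OPT}$ by a factor of at most $1+2\eta$. After rescaling all distances by a factor at least one, $V\subset\{0,\dots,2^H-1\}^p$ with $H\le C\log\Phi$.*

From now on all atoms lie in $V\times\Lambda$, and $\nu^*$ is an optimal solution of the restricted problem.

**Step 2. Correct a label marginal with few extra atoms.**

**Lemma 3.2.** *Let $g$ be a random point with at most $k$ values and label distribution $\sigma$. For every distribution $\tau$ on $\Lambda$ there is a random point $g'$ with the same features as $g$, label distribution $\tau$, at most $k+L-1$ values, and $\|d(g,g')\|=W_\rho(\sigma,\tau)$. Moreover, $W_\rho(\bar\nu,\bar\nu')\le W(\nu,\nu')$ for all $\nu,\nu'$.*

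**Step 3. Replace the distance by a hierarchical surrogate.** Set

$$\gamma=\eta^z/L,\qquad \delta=c\,\eta^z/L^3,\qquad \Gamma=2p/\delta,$$

where $c$ is a small absolute constant. Let $t\ge2$ be the least integer with $\theta:=2p\,2^{-t}\le\eta/\Gamma$.

Draw a shift $s$ uniformly from $\{0,\dots,2^H-1\}^p$. A *level-$i$ cube* is a set of integer points on which $\lfloor(x+s)/2^i\rfloor$ is constant. Its intersection with $V$, if nonempty, is a *cell*. The cells form a tree with singleton leaves and a root at level $H+1$.

For $x\ne x'$, let $U(x,x')=2^i$, where $i$ is the least level at which they share a cell. Let $\tilde d_X(x,x')$ be the largest distance between their cubes at level $\max(i-t,0)$. Both quantities are zero when $x=x'$.

Extend $U$ to labeled points by ignoring labels. Define $\tilde d$ by substituting $\tilde d_X$ for $|x-x'|$ in the definition of $d$. A pair of points is *cut* if $U>\Gamma d$.

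**Lemma 3.3.** *The function $U$ satisfies $U(v,v'')\le\max\{U(v,v'),U(v',v'')\}$, and $d\le\tilde d\le d+\theta U$. Each fixed pair is cut with probability at most $\delta$.*

## 4 Dynamic Programming for Solving the Reformulated Problem

All three schemes use the following routine.

**Algorithm 1** (with parameter $k\le m$).

1. Ignoring the constraints, use Fact 2.1 to find a 2-approximate set $A\subset V\times\Lambda$ of at most $k$ *anchors*. For a data point $u$, let $\ell=\ell(u)$ be its nearest anchor.
2. Draw the tree of Step 3.
3. Put $u'=\ell$ if the pair $(u,\ell)$ is cut, and $u'=u$ otherwise.
4. Run the dynamic program of Proposition 4.1 on the points $u'$.

Fact 2.1 applies because $V\times\Lambda$ has doubling dimension $O(p+\log L)$.

### 4.1 Optimizing the Surrogate Cost

An *assignment* consists of a set of open atoms and, for each data point $i$, a distribution $\pi_i$ on $\Lambda$. The share $\pi_i(b)$ is served by the open atom with label $b$ that is nearest to $u_i'$ under $\tilde d$. Let $K$ be the average of $\tilde d^{\,z}$ under this rule, and let

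$$N(a,b)=\frac1n\sum_{i:\ u_i'\text{ has label }a}\pi_i(b).$$

The label marginal of the resulting coreset is $\sum_aN(a,\cdot)$. Set $\xi=\eta^z/L$ and $\omega=\eta^z/(L^2n\Phi_*^z)$, where $\Phi_*\ge1$ bounds the label distances after rescaling.

**Proposition 4.1.**

*(i) Given a subset of the data and a set of atoms required to be open, one can find in time $C(n\log\Phi)^{O(L)}$, for every vector of label counts, a cheapest assignment of that subset with at most $m$ open atoms that splits no data point, if one exists.*

*(ii) In time $Cn\log^{O(L^2)}(n\Phi)$ one can compute a list of at most $C\log^{O(L^2)}(n\Phi)$ assignments with the following property. For every assignment with values $(K,N)$, the list contains one with no more open atoms and with*

$$\hat K\le(1+O(L\xi))K,\qquad |\hat N(a,b)-N(a,b)|\le O(L\xi)N(a,b)+\omega\quad\text{for all }a,b.$$

### 4.2 Adapting a Coreset to the Tree

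The next lemma is a transport version of the structure theorem in [10]. Its proof uses the star decomposition familiar from [17, 18]. What matters here is that it stays close to an arbitrary given coreset.

**Lemma 4.2.** *Let $\nu$ have at most $k$ atoms, let $w=W(\mu,\nu)$, and let $(u,f)$ be an optimal coupling. Suppose $|A|\le k$ and $\|d(u,\ell)\|\le2w$. With probability at least $0.85$ over the shift, there is a random point $g$, coupled with $(u,f)$ and taking at most $k$ values, such that*

$$\|d(u,u')\|+\|d(f,g)\|=O(\delta^{1/z})w,\qquad \mathbb P[g\ne f]=O(\delta),\qquad \|U(u',g)\|\le5\Gamma w.$$

*Consequently, every $g'$ with $U(g,g')\le\Gamma d(g,g')$ satisfies*

$$\|\tilde d(u',g')\|\le(1+O(\eta))w+2\|d(g,g')\|.\tag{2}$$

### 4.3 Restoring the Constraints Without Extra Atoms

The point $g$ has slightly wrong label masses, and Lemma 3.2 would correct them at the price of $L-1$ atoms. That price can be avoided.

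**Proposition 4.3.** *Let $w=W(\mu,\nu^*)$. There is a $k\le m$ such that, for any 2-approximate anchor set for this $k$, the following holds with probability at least $0.8$ over the shift. There is a random point $g'$, coupled with $u$, that takes at most $m$ values, has label distribution exactly $\bar\nu^*$, and satisfies*

$$\|d(u,u')\|+\|\tilde d(u',g')\|\le(1+O(\eta))w.$$

The proof distinguishes atoms that are cheap to merge from those that are not, as do Li and Svensson [18] for unconstrained $k$-median. When few atoms are cheap, we send all mass that must pass between two labels through a bounded collection of pairs of existing atoms. These pairs are chosen before the tree is drawn, so they are unlikely to be cut. The failure of merging is what guarantees that they carry enough mass.

## 5 Theoretical Guarantees

### 5.1 Approximation Guarantees

**Theorem 5.1.** *For every $\eta>0$ there are randomized algorithms that, with probability at least $1/2$, return a coreset $\nu$ with $W(\mu,\nu)\le(1+\eta)\mathrm{OPT}$ and the following properties, where $C=C(p,L,\eta)$.*

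| | Atoms | Label marginal | Time |
|---|---|---|---|
| (a) | at most $m$ | in $\mathcal Q$ | $C\,(n\log\Phi)^{O(L)}$ |
| (b) | at most $m+L-1$ | in $\mathcal Q$ | $C\,n\log^{O(L^2)}(n\Phi)$ |
| (c) | at most $m$ | within $\ell_1$ distance $\eta$ of $\mathcal Q$ | $C\,n\log^{O(L^2)}(n\Phi)$ |

In all three cases $\mathrm{OPT}$ is the optimum with $m$ atoms and exact constraints. The exponents depend on neither $\eta$ nor $p$. The bounds in (b) and (c) do not grow with $m$, whereas one iteration of the method in [1] already costs order $mn$. For two groups and a binary outcome, (b) adds three points.

### 5.2 Computational Complexity

**Theorem 5.2.** *Fix a ratio $\lambda\ge1$, a rational target rate $p_T(1)\in(0,1)$, and a rational tolerance $\epsilon\in[0,1)$. Consider (1) under demographic parity, with one feature, a binary outcome and $\Phi=n^{O(1)}$. Finding a feasible solution of value at most $\lambda\,\mathrm{OPT}$ is NP-hard when the number of groups is part of the input. Under the Exponential Time Hypothesis, it cannot be done in time $f(L)\,n^{o(L/\log L)}$ for any computable $f$.*

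The same bound holds for randomized algorithms under the randomized form of the hypothesis.

The other restrictions in Theorem 5.1 are needed even when $L=1$. Exact $k$-means is NP-hard in the plane [22], and Euclidean $k$-means has no polynomial-time approximation scheme in unbounded dimension unless P = NP [21].

## 6 An Alternative View: Clustering with Constrained Class Loads

Problem (1) is $k$-median or $k$-means in which every center chooses one of $L$ classes, and the vector of total class loads must lie in a polytope. Any further discrete attribute may be added to the label. Theorem 5.1 therefore also covers parity within finitely many strata, prescribed class balance, and exact preservation of a contingency table.

This view also shows what the repair in Proposition 4.3 relies on. The constraints see only the label of the receiving atom, so all mass at a heavy atom is interchangeable. This fails when constraints refer to particular input points, and we make no claim for such problems.

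## 7 Discussion and Conclusions

In fixed dimension, fair Wasserstein coresets can be approximated as accurately as ordinary clusterings. Exact fairness costs either $L-1$ additional points or a running time whose exponent grows with $L$. Two questions remain. The first is whether $o(L)$ additional points suffice for polynomial time when $L$ is unbounded. The second is whether, for fixed $L$, the ratio $1+2/e$ recently established as the threshold for metric $k$-median [24] is attainable for (1) in arbitrary metrics.

## Appendix A: Details on the Dynamic Program

This appendix proves Proposition 4.1.

**Interfaces.** The *ports* of a level-$i$ cell $B$ are its descendants at level $\max(i+1-t,0)$. There are at most $2^{tp}$ of them. If $x\in B$ and $x'\notin B$, then $\tilde d_X(x,x')$ depends on $x$ only through its port. If $x'$ lies in a sibling of $B$, the value depends only on the two ports.

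A set of open atoms induces an *interface* $(I,J)$ at $B$:

- $I$ is the set of pairs $(P,b)$ such that port $P$ contains an open atom with label $b$.
- $J(P,b)$ is the least $\tilde d_X$ from port $P$ to an open atom with label $b$ outside $B$, or $\infty$ if there is none.

There are at most $C$ choices of $I$. To count the choices of $J$, fix $b$. Outside atoms with $U\ge2^{i+t}$ give the same value to all ports, and there are at most $CH$ possibilities for it. The other outside atoms give values from a set of size at most $C$. Thus all interfaces belong to an explicit family of size at most $CH^L$.

**Recursion.** The children's sets $I$ determine the parent's $I$. Together with the parent's $J$, they also determine each child's $J$: take the minimum of the parent's value and the distances to occupied ports of siblings. Combinations that leave the explicit family are discarded. At the root, $J\equiv\infty$.

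At a leaf, $I$ specifies the labels opened there. The feature distance to label $b$ is zero if $b$ is opened there, and is given by $J$ otherwise. The interface therefore determines the cost of every choice of shares at the leaf.

For each cell and interface we keep a table of partial assignments, stored by back pointers. At a leaf, we combine the choices of its data points along a balanced binary tree. At an internal cell, we enumerate the parent's $J$ and the children's $I$, and combine the corresponding tables in pairs. Atom counts, costs and the entries of $N$ add under combination.

By induction, without pruning, the root table contains exactly the assignments of finite cost, with their correct values. There are at most $|V|(H+2)$ cells. Any root-to-leaf path contains at most $\Delta\le C\log(n\Phi)$ combination or union steps.

**Proof of (i).** Allow only unsplit choices, and only leaf interfaces containing the required atoms. For each atom count and each vector of label counts, keep one cheapest entry. This loses no optimum. Tables have at most $(m+1)(n+1)^L$ entries, which gives the stated time. ∎

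**Proof of (ii).** We first restrict the shares to a small menu. Given a distribution $\pi$, round every coordinate except a largest one down to a power of $1-\xi$, or to zero if it is below $\omega$. Add the removed mass to the largest coordinate. At most $\xi+L\omega\le2\xi$ is removed, and the largest coordinate is at least $1/L$. Hence the result $\pi'$ satisfies

$$\pi'(b)\le(1+2L\xi)\pi(b),\qquad |\pi'(b)-\pi(b)|\le2L\xi\,\pi(b)+\omega.$$

The menu has at most $C\log^L(n\Phi)$ members.

Next we trim the tables, as in [25]. After each step, bucket $K$ and every $N(a,b)$ by powers of $1+\xi/\Delta$, with a separate bucket for zero. Among entries that agree in all buckets, keep one with the fewest open atoms. Nonzero values lie between $\omega/(2n)$ and $C\Phi^z$, so a table has at most $C\log^{O(L^2)}(n\Phi)$ entries.

All the bucketed quantities are nonnegative and additive. By induction, every assignment using the menu is represented at the root by one with no more atoms, whose values agree with it up to factors in $[e^{-\xi},e^{\xi}]$. Combining this with the menu bounds proves the claim. ∎

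## Appendix B: Theoretical Proofs

**Proof of Lemma 3.1.** If atoms must use observed features, take $V$ to be that set. Otherwise, clamping coordinates lets us assume that atoms have features in $[0,\Phi]^p$.

Let $\zeta$ be the largest power of two not exceeding $\eta^2/(4p)$. For each observed $x_i$ and each $j\ge0$ with $2^j\le4p\Phi$, put into $V$ all points of $\zeta2^j\mathbb Z^p\cap[0,\Phi]^p$ within distance $2^j$ of $x_i$.

Consider an atom with feature $x$ at distance $r$ from its nearest observed feature $x_i$.

- If $r\le\eta$, move it to $x_i$. Other observed features are at distance at least $1-\eta$ from $x$, so their distances grow by a factor of at most $1+2\eta$.
- Otherwise, take the least $j\ge0$ with $2^j\ge2r$, so that $2^j\le4r/\eta$. Round $x$ down to $\zeta2^j\mathbb Z^p$. It moves by at most $p\zeta2^j\le\eta r$ and lands in $V$.

Labels and weights are unchanged. Finally, rescale by $1/\zeta$. ∎

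**Proof of Lemma 3.2.** Take an optimal vertex of the transportation polytope between $\sigma$ and $\tau$. Its support is a forest. Thus, if source label $a$ sends mass to $t_a$ labels, then $\sum_a(t_a-1)\le L-1$, where the sum runs over the support of $\sigma$.

Lay out the atoms with label $a$ along an interval, and divide the interval into the $t_a$ prescribed lengths. Relabel each piece accordingly. Each of the $t_a-1$ division points creates at most one new atom.

The last assertion holds because the label distance never exceeds $d$. ∎

**Proof of Lemma 3.3.** The first inequality holds because cells are nested. If $U(x,x')=2^i$, the cubes defining $\tilde d_X$ have diameter at most $p2^{i-t}$, which gives the second claim.

For $x\ne x'$, choose $i\ge0$ with $2^i\le\Gamma|x-x'|<2^{i+1}$. A cut pair with these features is separated at level $i$. This has probability at most $\|x-x'\|_1/2^i\le2p/\Gamma=\delta$. Pairs with equal features are never cut. ∎

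**Proof of Lemma 4.2.** List the atoms of $\nu$ as $k$ entries, padding with copies of mass zero if necessary. Put $R=d(\ell,f)$, so that $\|R\|\le3w$.

*Stars.* For an anchor $\ell$, let $h(\ell)$ be its nearest entry, with ties broken in a fixed order. The *star* of an entry $h$ is the set of anchors with $h(\ell)=h$. Let $e$ be the number of empty stars, and call a star *big* if it has at least two anchors. Since $|A|\le k$, the sum of $|S|-1$ over big stars $S$ is at most $e$. Hence big stars contain at most $2e$ anchors.

Call an anchor *bad* if $(\ell,h(\ell))$ is cut. By Markov's inequality and integrality, with probability at least $0.95$ the number of bad anchors in big stars is at most

$$e_0=\lfloor40\delta e\rfloor\le e.$$

*Opening and closing.* Let $\psi=1+R^z/(3w)^z$, with $\psi=1$ if $w=0$. Then $\mathbb E\psi\le2$. Modify the entries as follows.

1. For each bad anchor $\ell$, open the atom $\hat\ell$ with the features of $\ell$ and the label of $h(\ell)$.
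2. If a bad anchor is alone in its star, close $h(\ell)$.
3. Close the $e_0$ entries $h$ with empty stars for which $\mathbb E[\psi;\,f=h]$ is smallest.

On the event above, at most $k$ atoms are open.

Define the *fallback* $\beta(\ell)$ to be $\hat\ell$ if $\ell$ is bad, and $h(\ell)$ otherwise. It is open and has the label of $h(\ell)$. It also satisfies

$$d(\ell,\beta(\ell))\le d(\ell,h(\ell))\le R,\qquad U(\ell,\beta(\ell))\le\Gamma R.$$

*Rerouting.* Let $\mathcal E$ be the event that $f$ is closed or $(\ell,f)$ is cut. Set $g=\beta(\ell)$ on $\mathcal E$, and $g=f$ otherwise. Then

$$U(\ell,g)\le\Gamma R,\qquad d(f,g)\le2R\,\mathbf 1_{\mathcal E}.$$

Over the random shift, each pair is cut with probability at most $\delta$, and each entry is closed by rule 2 with probability at most $\delta$. The entries closed by rule 3 contribute at most $40\delta\,\mathbb E\psi$ to $\mathbb E[\psi;\mathcal E]$. Markov's inequality therefore gives, with probability at least $0.95$,

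$$\mathbb P[\mathcal E]=O(\delta),\qquad \kappa^z:=\mathbb E[R^z;\mathcal E]=O(\delta)w^z.\tag{3}$$

Similarly, the mean of $\|d(u,u')\|^z$ over the shift is at most $\delta(2w)^z$. Hence $\|d(u,u')\|=O(\delta^{1/z})w$ with probability at least $0.95$.

By construction $U(u',\ell)\le\Gamma d(u,\ell)$. Thus $U(u',g)\le\Gamma(d(u,\ell)+R)$, which has norm at most $5\Gamma w$.

Finally,

$$\tilde d(u',g')\le d(u',u)+d(u,f)+d(f,g)+d(g,g')+\theta\big(U(u',g)+U(g,g')\big).$$

Minkowski's inequality and $\theta\Gamma\le\eta$ give (2). ∎

**Proof of Proposition 4.3.** For an atom $h$ of $\nu^*$, let $m_h$ be its mass. Let $r_h$ be its distance to the nearest other atom, or $\infty$ if there is none. Call $h$ *light* if $m_hr_h^z\le\gamma w^z$, and *heavy* otherwise.

***Case 1: there are at least $3(L-1)$ light atoms.*** Join every atom to a nearest other atom. Each component of this graph has at most one cycle, so the graph is 3-colorable. Choose $L-1$ light atoms of one color, and merge each into the neighbor to which it was joined. None of those neighbors is among the chosen atoms.

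The result $\nu^\circ$ has $k\le m-L+1$ atoms, and

$$W(\nu^\circ,\nu^*)\le(L\gamma)^{1/z}w=\eta w.$$

Apply Lemma 4.2 to $\nu^\circ$. The distribution of $g$ is within $O(\eta)w$ of $\nu^*$. Lemma 3.2 then gives $g'$ with at most $m$ values, label distribution $\bar\nu^*$, $U(g,g')=0$, and $\|d(g,g')\|=O(\eta)w$. Inequality (2) finishes this case.

***Case 2: there are fewer than $3(L-1)$ light atoms.*** Let $k$ be the number of atoms of $\nu^*$. Apply the construction of Lemma 4.2 to $\nu^*$, with no padding. We will repeatedly use

$$d(f,h(\ell))\le2R,\qquad\text{and hence}\qquad r_f\le2R\ \text{ whenever }h(\ell)\ne f.\tag{4}$$

*There are few empty stars.* If a heavy atom $h$ has an empty star, then (4) gives

$$\mathbb E[R^z;\,f=h]\ge m_h(r_h/2)^z>\gamma w^z/2^z.$$

Since $\mathbb ER^z\le(3w)^z$, we get $e\le3L+36/\gamma$. By the choice of $\delta$, this forces $e_0=0$. So, on the event of Lemma 4.2, no anchor in a big star is bad and rule 3 closes nothing.

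*Repair pairs.* Choose the following ordered pairs of atoms of $\nu^*$, whenever they exist.

- For each light atom $h$ and each label $a$ different from its own, choose $h$ and its nearest atom with label $a$.
- For each ordered pair of distinct labels $(b,a)$, choose a closest pair $(h_{ba},h'_{ba})$ in which $h_{ba}$ is heavy with label $b$ and $h'_{ba}$ has label $a$. Write $r_{ba}$ for its length.

There are at most $4L^2$ such pairs. Call their endpoints, and all light atoms, *protected*. There are at most $11L^2$ protected atoms.

These choices do not depend on the shift. With probability at least $1-15L^2\delta\ge0.95$, no repair pair is cut and no protected atom is closed. Assume this as well. Then no anchor in the star of a protected atom is bad, so

$$\beta(\ell)=h(\ell)\quad\text{whenever }h(\ell)\text{ is protected}.\tag{5}$$

Let $\mathcal B\subset\mathcal E$ be the event that $g$ and $f$ have different labels. On $\mathcal B$, the label of $g$ is that of $h(\ell)$. We correct $\mathcal B$ in two parts.

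*Light part.* Suppose $\mathcal B$ occurs and $h(\ell)$ is light. By (5), $g=h(\ell)$. Let $g'$ be its repair partner with the label of $f$. By (4), $d(g,g')\le2R$.

*Heavy part.* Let $\mathcal B_{ba}$ be the part of $\mathcal B$ on which $h(\ell)$ is heavy with label $b$ and $f$ has label $a$. Let $\Delta_{ba}$ be its probability. On this event $(h(\ell),f)$ is a candidate for the closest pair, so $r_{ba}\le2R$. Therefore

$$\Delta_{ba}\,r_{ba}^z\le2^z\,\mathbb E[R^z;\mathcal B_{ba}].\tag{6}$$

We leave $g$ unchanged on $\mathcal B_{ba}$ and compensate elsewhere. Choose a subevent of $\{f=g=h_{ba}\}$ of probability $\Delta_{ba}$, and set $g'=h'_{ba}$ on it. These subevents must be disjoint, so we check that there is enough mass.

Fix a heavy protected atom $h$. Since $r_h\le r_{ba}$ whenever $h_{ba}=h$, inequality (6) shows that the total demand $D_h$ on $h$ satisfies $D_hr_h^z\le2^z\kappa^z$.

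If $f=h$ and $g\ne h$, then $\mathcal E$ occurs, and (5) implies $h(\ell)\ne h$. By (4), $\mathbb P[f=h,\,g\ne h]\,r_h^z\le2^z\kappa^z$. Using (3) and taking $c$ small,

$$\big(D_h+\mathbb P[f=h,\,g\ne h]\big)\,r_h^z\le2^{z+1}\kappa^z\le\gamma w^z<m_hr_h^z.$$

Thus $D_h\le\mathbb P[f=g=h]$, and disjoint subevents can be chosen. They are also disjoint from $\mathcal B$.

*Conclusion.* Put $g'=g$ everywhere else. The light part receives the label of $f$. In the heavy part, mass $\Delta_{ba}$ that should have label $a$ has label $b$, and the compensation moves the same mass from $b$ to $a$. Hence $g'$ has label distribution exactly $\bar\nu^*$.

The point $g'$ uses only open atoms, so it takes at most $k\le m$ values. It differs from $g$ only along uncut repair pairs, so $U(g,g')\le\Gamma d(g,g')$. The bound for the light part and (6) give $\|d(g,g')\|\le2\kappa=O(\eta)w$. Inequality (2) completes the proof. ∎

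**Proof of Theorem 5.1.** Let $w=W(\mu,\nu^*)$. It suffices to prove the statements with $O(\eta)$ in place of $\eta$, and then apply Lemma 3.1 and rescale $\eta$. In each part, the anchor computation and the required structural event succeed together with probability at least $0.75$. Since $d\le\tilde d$, the coreset of any assignment is within $\|d(u,u')\|+K^{1/z}$ of $\mu$.

*(a)* Run Algorithm 1 for every $k\le m$, and consider the run to which Proposition 4.3 applies. Fix the atoms of $g'$ and the marginal $\bar\nu^*$.

Minimizing the surrogate cost over the shares is a transportation problem between $n$ points and at most $L$ labels. An optimal vertex has at most $n+L-1$ positive entries. It therefore splits at most $L-1$ data points, and these use at most $2L-2$ atoms.

Enumerate the split points and these atoms. Apply Proposition 4.1(i) to the other points, requiring the enumerated atoms to be open.

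For the correct guess and the correct vector of label counts, the returned assignment costs no more than the unsplit part of the vertex solution. Restore the split points with their original shares and atoms. This gives marginal exactly $\bar\nu^*$, at most $m$ atoms, and distance at most $(1+O(\eta))w$ from $\mu$.

The algorithm need not know those shares. For every atom set produced, it solves the linear program for the best transport plan from $\mu$ with label marginal in $\mathcal Q$, and it returns the best result. The number of guesses and the time for each are at most $C(n\log\Phi)^{O(L)}$.

*Common part of (b) and (c).* Run Algorithm 1 with $k=m$, and apply Lemma 4.2 to $\nu^*$. Open the values of $g$, and let $\pi_i$ be the conditional distribution of its label given data point $i$. By (2), this assignment has $K^{1/z}\le(1+O(\eta))w$. Let $N$ be its matrix and $\tau$ its label marginal.

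Proposition 4.1(ii) supplies an entry with at most $m$ atoms, cost $\hat K^{1/z}\le(1+O(\eta))w$, matrix $\hat N$, and label marginal $\hat\tau$.

*(b)* If $\mu$ has at most $m$ atoms, apply Lemma 3.2 directly to $\mu$, with the marginal in $\mathcal Q$ closest to $\bar\mu$. The cost is at most $W_\rho(\bar\mu,\bar\nu^*)\le w$.

Otherwise some data point is not an atom of $\nu^*$, so $w^z\ge1/n$. The matrices $N$ and $\hat N$ have equal row sums. Keep their common part, and match their differences within each row $a$, using the triangle inequality through $a$. This gives

$$W_\rho(\hat\tau,\tau)^z\le2^{z-1}\sum_{a,b}|\hat N(a,b)-N(a,b)|\,\rho(a,b)^z\le O(L\xi)K+O(L^2\omega\Phi_*^z)=O(\eta^z)w^z.$$

Also $W_\rho(\tau,\bar\nu^*)\le\|d(f,g)\|=O(\eta)w$.

Among list entries with at most $m$ atoms, choose one minimizing

$$\hat K^{1/z}+\min_{\tau'\in\mathcal Q}W_\rho(\hat\tau,\tau').$$

The second term comes from a linear program with $L^2$ variables. The minimum is at most $(1+O(\eta))w$. Apply Lemma 3.2 to the chosen entry. The result has at most $m+L-1$ atoms, lies in $\mathcal Q$, and has the required cost by the triangle inequality.

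*(c)* The entry found in the common part satisfies

$$\|\hat\tau-\bar\nu^*\|_1\le\sum_{a,b}|\hat N(a,b)-N(a,b)|+2\,\mathbb P[g\ne f]=O(\eta).$$

Return a cheapest list entry with at most $m$ atoms whose marginal is within this distance of $\mathcal Q$.

The running times in (b) and (c) follow from Fact 2.1 and Proposition 4.1(ii). ∎

**Proof of Theorem 5.2.** We reduce from bin packing with $G$ bins of capacity $B$ and item sizes given in unary. This problem is NP-hard. Under the Exponential Time Hypothesis, it has no algorithm with running time $f(G)N^{o(G/\log G)}$, where $N$ is the input length [20]. We may assume that the sizes sum to exactly $GB$: reject if the sum is larger, and add unit items if it is smaller.

*Construction.* The fairness constraints confine the positive rate of each nonempty group to an interval. Write its left endpoint as $\alpha/(\alpha+\alpha')$, with fixed positive integers $\alpha,\alpha'$. Use $G$ groups, so $L=2G$. Take any label metric whose nonzero values lie in $[1,3]$, such as the one given by one-hot groups and a binary outcome.

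Put $T=9\lambda^2GB$, and let $M=\lceil T\rceil+B+1$. Create the following sites on the line, at integer spacing greater than $4(\alpha+\alpha')T$.

- For each group $j$, create a site with $\alpha M-B$ points labeled $(j,1)$, and a site with $\alpha'M$ points labeled $(j,0)$. Call these sites *large*. Each has more than $T$ points.
- For each item, create a site with as many points as its size, all labeled $(1,1)$.

Let $m$ be the number of sites. Both $n$ and $\Phi$ are polynomial in $N$. We measure mass in data points, so the cost of $\nu$ is $nW(\mu,\nu)^z$.

*A packing gives a cheap coreset.* Place one atom at each site. Keep the labels of the large sites, and give an item in bin $j$ the label $(j,1)$. Every group has positive rate exactly $\alpha/(\alpha+\alpha')$, and the cost is at most $9GB$. A $\lambda$-approximation therefore has cost at most $T$.

*A cheap coreset gives a packing.* Suppose a fair coreset with at most $m$ atoms has cost at most $T$. Associate each atom with its nearest site. Mass served by an atom associated with another site travels at least half the spacing. The total of such mass is therefore less than $1/(2(\alpha+\alpha'))$.

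It follows that every site has an associated atom, and hence exactly one. The atom of a large site has that site's label, since otherwise each of its more than $T$ points would pay at least one.

Let $P_j$ and $N_j$ be the total numbers of points at sites whose atoms have labels $(j,1)$ and $(j,0)$. Each differs from the corresponding coreset mass by less than $1/(2(\alpha+\alpha'))$. Fairness gives $\alpha'P_j-\alpha N_j>-1/2$. By integrality, $\alpha'P_j\ge\alpha N_j$.

Since $N_j\ge\alpha'M$, we obtain $P_j\ge\alpha M$. So the items whose atoms have label $(j,1)$ have total size at least $B$. The sizes sum to $GB$, so each of these totals is exactly $B$, and they form a packing.

Comparing the cost of the algorithm's output with $T$ thus decides the bin packing instance. ∎

## Appendix C: Limitations

**Constants.** The factor $C(p,L,\eta)$ is doubly exponential in the dimension. The results determine the complexity of (1), but the algorithms are not proposed as practical replacements for the method of [1], and we report no experiments.

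**Scope of the guarantee.** We approximate the Wasserstein objective subject to parity of the coreset. How this parity translates into parity of a trained classifier is a separate question, raised in [1], which we do not resolve.

**Tightness.** The exponents in Theorems 5.1(a) and 5.2 differ by a factor $O(\log L)$. The lower bound is asymptotic in $L$, so it does not exclude a faster exact scheme for a particular small number of groups.
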